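# The Sieve Bootstrap CUSUM Test with AIC Order Selection Is Inconsistent against Fixed Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the functional sieve bootstrap imitates when the data contain a change in the mean and the autoregressive order is chosen by an information criterion. Under a fixed change, AIC selects an order asymptotic to $c\sqrt n$, with an explicit constant $c>0$. The bootstrap partial sums then converge to an integrated Ornstein–Uhlenbeck process, and the bootstrap $p$-value of the CUSUM test converges to an explicit positive number. In particular, sufficiently large changes are missed with probability tending to one at the 2% level, although all changes of size $n^{-r}$, $0<r<1/2$, are detected. Every criterion with a diverging penalty restores consistency. The results appear to be new even for real-valued time series.

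## 1 Introduction

Let $Y_1,\dots,Y_n$ be observations in a separable Hilbert space $\mathcal H$. Constancy of their mean is commonly tested with the CUSUM statistic
$$T_n=\max_{1\le k<n}\frac1{\sqrt n}\Big\|\sum_{t=1}^k(Y_t-\bar Y_n)\Big\|;$$
see Sharipov et al. (2016) and Aue et al. (2018). Its null distribution depends on an unknown long-run covariance operator. The functional sieve bootstrap (FSB) of Paparoditis (2018) estimates this distribution by fitting a vector autoregression of order $p$ to $m$ principal component scores. It extends the scalar method studied by Bühlmann (1997) and Kreiss et al. (2011).

Paparoditis, Wegner and Wendler (2024) analyse the resulting test under the null hypothesis and under changes of size $n^{-r}$ with $r>1/4$. Their theory concerns deterministic orders with $p^7=o(\sqrt n)$. Their implementation chooses $m$ to explain 85% of the variance and chooses $p$ by the corrected AIC. This leaves open the most basic question about the test: does it detect a change that does not shrink?

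We show that in general it does not. Heuristically, an autoregression with $p$ lags tracks a shifted level with squared error of order $1/p$. AIC balances $n/p$ against $p$ and therefore selects $p\asymp\sqrt n$. The fitted long-run standard deviation grows like $p$, so the critical value grows exactly as fast as $T_n$.

The first aim of the paper is to make this precise. We find the limit of the selected order and of the bootstrap partial sum process for changes of size $n^{-r}$, for every $r\ge0$. There are three regimes. The exponent $1/4$ turns out to be the exact point at which the AIC-tuned bootstrap stops imitating the null distribution.

The second aim is to derive the power of the test. We obtain the limit of its $p$-value, identify the penalties and orders that give consistency, and find a smoothness threshold that governs the effect of increasing $m$. The failure also affects the classical scalar CUSUM test studentized by an AIC-tuned autoregressive long-run variance. At the 5% level, that test has asymptotic power zero against every single change of at least $1.02$ long-run standard deviations.

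Several related effects are known. Neglected shifts push fitted autoregressions towards a unit root; see Perron (1990), Hillebrand (2004) and, for growing orders, Demetrescu and Hassler (2016). Vogelsang (1999) and Crainiceanu and Vogelsang (2001) showed that estimating the dynamics under the null hypothesis can make power decrease as the jump grows. The quadratic growth in $p$ of an autoregressive spectral peak at a spectral line goes back to Lacoss (1971). Our phenomenon occurs for a *fixed* jump as $n\to\infty$. Its analysis needs an expansion of AIC at $p\asymp\sqrt n$ for nonstationary data, whereas the efficiency theory of Shibata (1980), Ing and Wei (2005) and Jirak and Köstenberger (2024) concerns stationary series. We adopt from that theory the splitting of the criterion into an approximation term and an overfitting term.

Section 2 describes the procedure and states the main results. Section 3 applies them to change-point detection, and Section 4 evaluates the formulas numerically. All proofs are in the Appendix.

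## 2 Notation and Main Results

The observations follow the model
$$Y_t=\mu_0+\delta_n\,g(t/n)\,\mu+X_t,\qquad \delta_n=n^{-r},\quad r\in[0,\infty].$$
Here $r=0$ is a fixed change and $r=\infty$, meaning $\delta_n=0$, is the null hypothesis. The profile $g:[0,1]\to\mathbb R$ is piecewise Lipschitz and left-continuous, with $\int g=0$. Put
$$v=\int_0^1g^2,\qquad g_*=\max_u\Big|\int_0^ug\Big|.$$
Let $Q$ be the sum of the squared jumps of $g$ after extending it by zero to $\mathbb R$. We assume $Q>0$, which allows multiple changes and also gradual ones such as a linear trend. A *single change* at $\tau\in(0,1)$ has $g(u)=1\{u>\tau\}-(1-\tau)$, so that $v=g_*=\tau(1-\tau)$ and $Q=2(1-v)$.

The noise $(X_t)$ is centered and strictly stationary. We write $\mathcal C_h$ for its autocovariance operators, $\mathcal F_\omega$ for its spectral density operator, and $C_W=\sum_h\mathcal C_h$.

### 2.1 The FSB procedure

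**Step 1.** Let $\hat\Pi$ project onto the $m$ leading eigenfunctions of the sample covariance operator. Split $Y_t-\bar Y_n$ into the score vector $\hat\xi_t=\hat\Pi(Y_t-\bar Y_n)$ and the remainder $\hat U_t$.

**Step 2.** Fit a VAR($p$) to the scores by the Yule–Walker equations, using sample autocovariances with divisor $n$. Denote the coefficients by $\hat A_{j,p}$ and the Yule–Walker innovation covariance by $\hat\Sigma_p$.

**Step 3.** Let $\xi_t^*$ be the stationary solution of the fitted recursion, driven by i.i.d. draws from the centered residuals at times $p+1,\dots,n$. Independently, draw $U_t^*$ i.i.d. from the remainders. Put $Y_t^*=\xi_t^*+U_t^*$.

**Step 4.** Define $Z_n^*(u)=n^{-1/2}\sum_{t\le nu}Y_t^*$, and let $T_n^*$ be the CUSUM statistic of the $Y_t^*$. The test rejects at level $\alpha$ if $\hat\pi_n=P^*(T_n^*\ge T_n)\le\alpha$.

### 2.2 Bootstrap limits in the presence of a change

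The dimension $m$ is fixed until Section 3.3.

**Assumption 2.1.**

(i) $(X_t)$ is $L^4$-$M$-approximable in the sense of Hörmann and Kokoszka (2010), $\sum_h(1+|h|)\|\mathcal C_h\|_N<\infty$ in nuclear norm, and $\ker\mathcal F_\omega=\{0\}$ for all $\omega$.

(ii) $E\|X_0\|^8<\infty$ and, for $2\le k\le8$,
$$\sum_{h_2,\dots,h_k}\ \sup_{\|u_i\|\le1}\big|\operatorname{cum}(\langle X_0,u_1\rangle,\langle X_{h_2},u_2\rangle,\dots,\langle X_{h_k},u_k\rangle)\big|<\infty .$$

(iii) The $m$-th eigenvalue of $\mathcal K=\mathcal C_0+1\{r=0\}\,v\,\mu\otimes\mu$ exceeds the next one, if there is one. The projection $\Pi$ onto the $m$ leading eigenfunctions of $\mathcal K$ satisfies $\Pi\mu\ne0$.

**Assumption 2.2.** The order $\hat p$ minimizes $n\log\det\hat\Sigma_p+\operatorname{pen}_n(p)$ over $1\le p\le P_n$, where:

(i) $\operatorname{pen}_n(p)=\kappa_nm^2p\,(1+o(1))$ uniformly in $p$, and $\kappa_n\to\kappa\in(1,\infty]$.

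(ii) $P_n/\sqrt n\to\bar c\in(0,\infty]$ and $P_n=o(n^{3/5})$.

**Remark 2.1.** Up to an additive constant, AIC and the corrected AIC of Hurvich and Tsai (1993) have $\kappa=2$. BIC and the Hannan–Quinn criterion have $\kappa=\infty$. The sample covariance operator converges to $\mathcal K$, so the 85% rule selects a fixed $m$ with probability tending to one, unless some number of eigenvalues of $\mathcal K$ explains exactly 85%. The noise need not be linear.

With the inverse taken on the range of $\Pi$, define
$$\rho^2=\langle(\Pi C_W\Pi)^{-1}\Pi\mu,\Pi\mu\rangle,\qquad q=\rho^2Q,\qquad m_\kappa=m\sqrt{\kappa-1}.$$
Thus $\rho$ measures the change in long-run standard deviations. Let $\gamma=\lim\sqrt n\,\delta_n^2\rho^2v$. This equals $\infty$, $\rho^2v$ or $0$ according as $r<1/4$, $r=1/4$ or $r>1/4$.

**Theorem 2.1.** Under Assumptions 2.1 and 2.2, $\hat p/\sqrt n\to c$ in probability. If $\kappa=\infty$, then $c=0$. Otherwise $c=\min(c^*,\bar c)$, where
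$$c^*=\frac{\operatorname{arsinh}(\sqrt q/m_\kappa)}{\sqrt q}\quad(r=0),\qquad c^*=\Big(\frac1{m_\kappa}-\frac1\gamma\Big)_+\quad(r>0).$$

Below, $\Rightarrow$ denotes conditional weak convergence in $D([0,1],\mathcal H)$, in probability. We write $\mathbb B$ for a standard Brownian motion and $\mathbb U_\theta$ for the centered stationary Gaussian process with covariance $e^{-\theta|u-u'|}$.

**Theorem 2.2.** Let Assumption 2.1 hold. In (i) and (ii), let $p=\hat p$ satisfy Assumption 2.2 with $\kappa<\infty$. In (iii), $p\ge1$ is any data-driven order with $p/\sqrt n\to c\in[0,\infty)$ in probability.

(i) If $r\ge1/4$, then $Z_n^*$ converges to a Brownian motion with covariance operator
$$\Pi C_W\Pi+(I-\Pi)\mathcal C_0(I-\Pi)+\frac{(1+c\gamma)^2-1}{\rho^2}\,\Pi\mu\otimes\Pi\mu .$$

(ii) If $0<r<1/4$, then $n^{2r-1/2}Z_n^*\Rightarrow c\rho v\,\mathbb B(\cdot)\,\Pi\mu$.

(iii) If $r=0$ and $c>0$, then
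$$n^{-1/2}Z_n^*\Rightarrow\sqrt v\Big(\int_0^{\,\cdot}\mathbb U_\theta(u)\,du\Big)\Pi\mu,\qquad \theta=\frac Q{2v}\coth^2\Big(\frac{c\sqrt q}2\Big).\tag{2.1}$$
If $r=0$ and $c=0$, then $n^{-1/2}Z_n^*\Rightarrow0$.

## 3 Change Point Detection

### 3.1 The null hypothesis and shrinking changes

Under the null hypothesis, the covariance in Theorem 2.2(i) is $C_W$ when, for instance, $\dim\mathcal H=m$. The AIC-tuned test then has asymptotically exact level. Its loss of power below is therefore not caused by conservativeness.

The bootstrap has the same limit as under the null hypothesis if and only if $r>1/4$, or $r=1/4$ and $\rho^2v\le m_\kappa$. The test remains consistent well beyond this range.

**Corollary 3.1.** Let Assumptions 2.1 and 2.2 hold with $\kappa<\infty$ and $0<r<1/2$. The ratio of $T_n$ to its bootstrap critical value is of exact order $n^{\min(r,\,1/2-r)}$ in probability. In particular, the power tends to one.

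This ratio is largest for changes of size $n^{-1/4}$ and decreases for larger ones.

### 3.2 Fixed changes

**Theorem 3.1.** Let Assumption 2.1 hold with $r=0$, and let $p/\sqrt n\to c\in[0,\infty)$ in probability. If $c=0$, then $\hat\pi_n\to0$ in probability. If $c>0$, then, with $\theta$ from (2.1),
$$\hat\pi_n\ \xrightarrow{P}\ \pi:=P\Big(\max_{0\le u\le1}\Big|\int_0^u\mathbb U_\theta-u\int_0^1\mathbb U_\theta\Big|\ge\frac{g_*\|\mu\|}{\sqrt v\,\|\Pi\mu\|}\Big)\in(0,1).$$
The power then tends to $0$ at every level $\alpha<\pi$, and to $1$ at every level $\alpha>\pi$.

Hence, under Assumption 2.2, the test is consistent at all levels if and only if $\kappa=\infty$. The next two corollaries show that the failure occurs at ordinary levels.

**Corollary 3.2.** Consider a single change $L\mu$ at $\tau$, with $\mu\neq0$, $r=0$ and $\kappa<\infty$. There is $L_0$ such that, for every fixed $L\ge L_0$ for which Assumptions 2.1 and 2.2 hold, the power at level 2% tends to zero. If $\min(\tau,1-\tau)\le1/5$, the same is true at level 5%.

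**Corollary 3.3.** Let $\mathcal H=\mathbb R$, and let Assumptions 2.1 and 2.2 hold with $r=0$, $\kappa=2$ and $\bar c\ge1$. Put $\hat\omega^2=\hat\Sigma_{\hat p}/(1-\sum_j\hat A_{j,\hat p})^2$. For a single change,
$$\frac{T_n}{\hat\omega}\ \xrightarrow{P}\ \frac{1+\sqrt{1+Q\rho^2}}{2\rho},\qquad\rho=\frac{|\mu|}{\sqrt{C_W}}.$$
For $\rho\ge1.02$ and every $\tau$, this limit lies below the 5% Kolmogorov critical value $1.358$.

**Remark 3.1.** Theorem 3.1 supplies two remedies: a diverging penalty, or a search range $P_n=o(\sqrt n)$. The common range $10\log_{10}n$ is $o(\sqrt n)$, but it exceeds $\sqrt n$ for sample sizes up to about 850. Another standard device, not analysed here, is to remove an estimated change before resampling; see for example Bücher and Decker (2026).

### 3.3 Many principal components

Write $\rho_m$ and $\pi_m$ to show the dependence on $m$. Let $\pi_\infty>0$ be the value of $\pi$ for $\theta=Q/(2v)$ and $\Pi\mu=\mu$. This is the limiting $p$-value of an infinitely large change.

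**Theorem 3.2.** Let $\dim\mathcal H=\infty$. Suppose Assumptions 2.1 and 2.2 hold for every $m$, with $r=0$, $\kappa<\infty$ and $\bar c=\infty$.

(i) As $m\to\infty$, $\pi_m\to0$ if and only if $\rho_m/m\to0$. If $\rho_m/m\to\infty$, then $\pi_m\to\pi_\infty$.

(ii) Suppose that $C^{-1}\mathcal C_0\le C_W\le C\,\mathcal C_0$ for some constant $C$. Suppose also that the eigenvalues of $\mathcal C_0$ and the corresponding coordinates of $\mu$ satisfy $\lambda_j\asymp j^{-a}$ and $|\mu_j|\asymp j^{-b}$, with $a>1$ and $b>1/2$. Then $\pi_m\to0$ if and only if $a<2b+1$. If $a>2b+1$, then $\pi_m\to\pi_\infty$.

Thus adding components repairs the test for Brownian-type noise, where $a=2$. When $a>2b+1$, it makes even arbitrarily small fixed changes behave like infinitely large ones. By a diagonal argument, $\hat\pi_n-\pi_{m_n}\to0$ in probability if $m_n\to\infty$ sufficiently slowly. We do not obtain an explicit rate for $m_n$.

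## 4 Numerical Results

The table evaluates the limits for a single change in a scalar series, with AIC and $\bar c\ge1$. The entries come from the formulas above and from the bound (A.11); no simulation is involved.

| $\tau$ | $\rho$ | $\lim\hat p/\sqrt n$ | $\theta$ | lower bound for $\pi$ | $\lim T_n/\hat\omega$ |
|---|---|---|---|---|---|
| 0.5 | 1 | 0.84 | 13.3 | 0.003 | 1.29 |
| 0.5 | 2 | 0.66 | 6.6 | 0.015 | 0.91 |
| 0.5 | 4 | 0.47 | 4.5 | 0.021 | 0.75 |
| 0.1 | 1 | 0.82 | 39.9 | 0.005 | 1.34 |
| 0.1 | 2 | 0.64 | 20.9 | 0.036 | 0.97 |
| 0.1 | 4 | 0.44 | 14.6 | 0.068 | 0.81 |

These constants are specific to Yule–Walker fitting. Least squares fitting is not treated here.

## Appendix A: Proofs

Constants $C$ do not depend on $n$, and we work on events whose probability tends to one. The proofs compare the Yule–Walker objective with a deterministic quadratic form, for which an approximate minimizer can be written down.

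### A.1 Reduction and notation

Let $s_t$ be $g(t/n)$ minus its average over $1\le t\le n$. Let $\Pi_n$ project onto the $m$ leading eigenfunctions of $\mathcal K_n=\mathcal C_0+\delta_n^2v\,\mu\otimes\mu$.

The sample covariance operator of the $X_t$ is $\sqrt n$-consistent (Hörmann and Kokoszka, 2010, Theorem 3.1), and $n^{-1}\sum s_tX_t=O_P(n^{-1/2})$. So the sample covariance operator of the $Y_t$ is $\mathcal K_n+O_P(n^{-1/2})$. The eigenvalue gap gives $\hat\Pi-\Pi_n=O_P(n^{-1/2})$ and $\Pi_n\to\Pi$.

Identify the range of $\Pi$ with $\mathbb R^m$. Put $x_t=\Pi\Pi_nX_t$ and $b=\Pi\Pi_n\mu\to\Pi\mu$. Choose a matrix $\hat R=I+O_P(n^{-1/2})$ with $\hat R\Pi\hat\Pi\mu=b$. Order selection and the bootstrap are equivariant under invertible linear maps of the scores. We may therefore work with
$$y_t=\hat R\Pi\hat\xi_t=x_t+\zeta_t+\bar s_t,\qquad\bar s_t=\delta_ns_tb,\qquad n^{-1}\sum_{t=1}^n|\zeta_t|^2=O_P(n^{-1}).$$
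The inverse map converges to the inclusion of the range of $\Pi$ in $\mathcal H$. Write $x'=x+\zeta$.

Let $\mathcal W$ be the algebra of matrix Fourier series with $\sum(1+|j|)|a_j|<\infty$. A positive definite spectral density in $\mathcal W$ factors as $\Psi\Psi^*/2\pi$, where $\Psi$ and $\Phi=\Psi^{-1}$ are power series in $\mathcal W$; see Cheng and Pourahmadi (1993) and Paparoditis (2018, Section 2.2).

Let $\Psi_\infty$ be this factor for $(\Pi X_t)$. The spectral density of $(x_t)$ equals $\Psi_\infty(I+E_n)\Psi_\infty^*/2\pi$, with $E_n\to0$ in $\mathcal W$. Let $[\cdot]_+$ keep the positive powers and half the constant term. By contraction, $F=[E_n-FF^*]_+$ has a solution $F_n\to0$. Thus $\Psi=\Psi_\infty(I+F_n)$ is a factor for $(x_t)$, and $\Psi$ and $\Phi$ are bounded in $\mathcal W$.

With $B$ the backshift, $e_t=\Phi(B)x_t$ is white noise with covariance $I$. Let $\iota_i$ be the unit row vectors. After a rotation we have $\Phi(1)b=\rho_n\iota_1^\top$ with $\rho_n\to\rho$. Put
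$$v_n=\delta_n^2\rho_n^2v,\qquad q_n=\delta_n^2\rho_n^2Q,\qquad\eta=n^{-1/4},\qquad\ell=\lceil n^{1/3}\rceil .$$
Fix $\bar P\ge P_n$ with $\sqrt n\ll\bar P\ll n^{3/5}$.

We use the following conventions.

- A *filter* is a row-vector power series $a(z)$. The symbols $\langle a,d\rangle$, $\|a\|$ and $\|a\|_1$ refer to the $\ell^2$ and $\ell^1$ structure of the coefficients.
- $\mathcal D_p$ is the space of filters $d$ of degree at most $p$ with $d(0)=0$.
- $(u,u')_n=n^{-1}\sum_{t\in\mathbb Z}u_tu_t'$, with norm $|u|_n$. Inside these expressions $x,y,\zeta,s,e$ are set to zero outside $\{1,\dots,n\}$, and $ay$ means $a(B)y$.
- $Da=(a(1)-a)/(1-z)$. Its coefficients are the tail sums of those of $a$.
- $\Phi^{[l]}=\sum_{j<l}\Phi_jz^j+z^l\sum_{j\ge l}\Phi_j$. It agrees with $\Phi$ at $0$ and $1$, is bounded in $\mathcal W$, and satisfies $\|\Phi^{[l]}-\Phi\|_1\le C/l$.
- The rows of $\Phi$ and $\Phi^{[l]}$ are $\phi_i$ and $\phi_i^{[l]}$, and $\tilde\phi_i=\phi_i^{[\ell]}$.

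For filters $a,d$, put $\alpha_a=ab/\rho_n$ and
$$S(a,d)=v_n\alpha_a(1)\alpha_d(1)+\frac{q_n}n\langle D\alpha_a,D\alpha_d\rangle,\qquad N(a,d)=\langle a\Psi,d\Psi\rangle+S(a,d).$$
Write $S(a)=S(a,a)^{1/2}$ and $N(a)=N(a,a)^{1/2}$. Note that $\|a\|\le CN(a)$.

Let $\hat A_p(z)=\Phi(0)(I-\sum_j\hat A_{j,p}z^j)$, computed from $y$. We use three standard Yule–Walker facts (Brockwell and Davis, 1991, Chapter 11).

1. The $i$-th row $\hat a_{i,p}$ minimizes $|ay|_n$ over filters of degree at most $p$ with $a(0)=\phi_i(0)$.
2. The Gram matrix of the sequences $\hat a_{i,p}y$ is $G_p=\Phi(0)\hat\Sigma_p\Phi(0)^\top$, and it decreases in $p$.
3. The fitted model is causal and reproduces the sample autocovariances up to lag $p$. Hence
$$|ay|_n^2=\frac1{2\pi}\int_{-\pi}^\pi\big|(a\hat A_p^{-1})(e^{i\omega})\,G_p^{1/2}\big|^2d\omega\qquad(\deg a\le p).\tag{A.1}$$

Finally, for $h\ge1$ and $d\in\mathcal D_{\bar P}$, define (without zero padding)
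$$\Gamma_{i,h}=n^{-1/2}\sum_{t=1}^ne_{i,t}e_{t-h},\qquad\Lambda_i(d)=n^{-1/2}\sum_{h\ge1}(d\Psi)_h\Gamma_{i,h}=n^{-1}\sum_{t=1}^ne_{i,t}\,d(B)x_t .$$

### A.2 The sample quadratic form

**Lemma A.1.**

(a) Uniformly over degrees at most $2\bar P$, $(ax,dx)_n=\langle a\Psi,d\Psi\rangle+o_P(1)\|a\|\|d\|$. The same holds with $x'$ in place of $x$.

(b) $\max_{\ell\le p\le2\bar P}\big|p^{-1}\sum_{h\le p}|\Gamma_{i,h}|^2-m\big|=o_P(1)$.

(c) For nonrandom $d\in\mathcal D_p$ with $p=O(\sqrt n)$, $E\Lambda_i(d)^4\le C\|d\|^4/n^2$.

*Proof.* Let $u,u'$ be components of $x$ or $e$. For $I_h\subset\{1,\dots,n\}$, let $\Xi_h$ be the centered version of $\sum_{t\in I_h}u_tu'_{t-h}$. The product formula for cumulants (Brillinger, 1981, Theorem 2.3.2) and Assumption 2.1(ii) give
$$\operatorname{Var}\Xi_h\le C|I_h|,\qquad\sum_{h'}|\operatorname{Cov}(\Xi_h,\Xi_{h'})|\le Cn,\qquad|\operatorname{cum}(\Xi_{h_1},\dots,\Xi_{h_4})|\le Cn.\tag{A.2}$$
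The first two bounds follow by expanding into two covariance products and a fourth cumulant. For the third, each indecomposable partition connects all four time indices, so only one summation is free. Consequently, for nonrandom $f_h$,
$$E\Big|\sum_hf_h\Xi_h\Big|^4\le C\big(n^2\|f\|^4+n\|f\|_1^4\big).$$
This proves (c).

For (a), the bias of the sample autocovariances contributes $O(1/n)\|a\|\|d\|$. The random part is at most $\|a\|\|d\|$ times the supremum of the trigonometric polynomial whose coefficients are the centered sample autocovariances of lags $|h|\le2\bar P$. By Bernstein's inequality, this supremum is at most twice a maximum over $C\bar P$ points. Its fourth moment is therefore $O(\bar P^3/n^2+\bar P^5/n^3)=o(1)$. The statement for $x'$ follows from $|a\zeta|_n\le\|a\|_1|\zeta|_n=o_P(1)\|a\|$.

For (b), since $e$ is white noise, $E\Gamma_{i,h}=0$ and $E|\Gamma_{i,h}|^2=m+\epsilon_h$ with $\sum_h|\epsilon_h|\le C$. For centered variables, $\operatorname{Cov}(A^2,A'^2)=2\operatorname{Cov}(A,A')^2+\operatorname{cum}(A,A,A',A')$. By (A.2), $\sum_{h\le p}|\Gamma_{i,h}|^2$ thus has variance at most $Cp$. Apply Chebyshev's inequality along $p=\lceil\ell(1+\epsilon)^j\rceil$, interpolate by monotonicity, and let $\epsilon\downarrow0$. ∎

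**Lemma A.2.** Uniformly over degrees at most $\bar P$,
$$(a\bar s,d\bar s)_n=S(a,d)+o(1)S(a)S(d),\qquad(ay,dy)_n=N(a,d)+o_P(1)N(a)N(d).$$

*Proof.* For a scalar polynomial $\alpha$ we have $\alpha s=\alpha(1)s-(D\alpha)\nabla s$, where $\nabla s=(1-B)s$. Split $\nabla s=s^J+s^R$. Here $s^J$ carries the jumps of the extended $g$, at time points whose distances are of order $n$, and $s^R=O(1/n)$ on $\{1,\dots,n+1\}$. Then $|(D\alpha)s^J|_n^2=Q\|D\alpha\|^2/n$, while
$$|(D\alpha)s^R|_n+|(s,(D\alpha)\nabla s)_n|\le C\|D\alpha\|_1/n=o(\|D\alpha\|/\sqrt n).$$
Since $|s|_n^2\to v$, the first claim follows by polarization.

For the second claim it remains to bound the cross terms. The spectral density of $x$ is bounded. So, for nonrandom $a$ and $u$,
$$E(ax,u)_n^2\le C\|a\|_1^2\,|u|_n^2/n.\tag{A.3}$$
Also $|B^js-s|_n^2\le Cj/n$, and
$$d\bar s=\delta_n\rho_n\Big(\alpha_d(1)s+\sum_j\alpha_{d,j}(B^js-s)\Big).\tag{A.4}$$
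Apply (A.3) to each $B^ix$, $i\le\bar P$, and use the Cauchy–Schwarz inequality. Uniformly in $a$ and $d$, this gives
$$|(ax,d\bar s)_n|\le\|a\|\Big(S(d)\,O_P(\sqrt{\bar P/n})+\|d\|\,O_P(\bar P^{3/2}/n)\Big)=o_P(1)N(a)N(d).$$
The term involving $\zeta$ is negligible as in Lemma A.1. ∎

### A.3 A pilot filter and the selected order

In Lemmas A.3 to A.5, $p$ is nonrandom with $p/\sqrt n\to c\in(0,\infty)$. Put $k=p-\ell$ and $V(z)=1-w(z)$, where $w(z)=\sum_{j=1}^kw_jz^j$ is defined as follows.

- If $r>0$, let $w_j=v_n/(1+kv_n)$.
- If $r=0$, let $w_j=R_{j-1}-R_j$. Here $R_j=\sinh(\beta(k-j))/\sinh(\beta k)$ for $0\le j\le k$, and $\beta>0$ solves $2(\cosh\beta-1)=q_n/n$.

In both cases $0\le w_j\le C\eta^2$. The *pilot filters* are $a_1^\circ=V\tilde\phi_1$ and $a_i^\circ=\tilde\phi_i$ for $i\ge2$. They satisfy $\|a_i^\circ\|_1\le C$ and $\|a_i^\circ-\tilde\phi_i\|=O(\eta)$. Define
$$\mathcal E(c)=\sqrt q\coth(c\sqrt q)\quad(r=0),\qquad\mathcal E(c)=(c+1/\gamma)^{-1}\quad(r>0).$$

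**Lemma A.3.** We have $\|w\|^2+\sum_iS(a_i^\circ)^2=\eta^2(\mathcal E(c)+o(1))$. Moreover, $N(a_i^\circ,d)=o(\eta)N(d)$ uniformly over $d\in\mathcal D_p$, and $|N(a_i^\circ,d)|\le C\eta N(d)$ over $d\in\mathcal D_{\bar P}$.

*Proof.* Let $h$ be the first component of $d\Psi$, and put $H=Dh$. Then $h_j=H_{j-1}-H_j$ and $H_0=h(1)$. From $db=\rho_nh+d\Psi(\Phi-\Phi(1))b$ we obtain
$$\alpha_d(1)=h(1),\qquad\|D\alpha_d-H\|\le C\|d\|.$$
Similarly, $\alpha_{a_i^\circ}(1)=1\{i=1\}V(1)$ and $\|D\alpha_{a_i^\circ}-1\{i=1\}DV\|\le C$. Also $\|\tilde\phi_i\Psi-\iota_i\|_1\le C/\ell$. Hence
$$N(a_i^\circ,d)=1\{i=1\}\Big[-\langle w,h\rangle+v_nV(1)h(1)+\frac{q_n}n\langle DV,H\rangle\Big]+O(1/\ell)N(d).$$
For $d\in\mathcal D_p$ we have $|H_k|\le C\sqrt\ell\,\|d\|$, because the tail sums of $\Psi$ are $O(1/j)$. Therefore $w_kH_k=o(\eta)\|d\|$.

Suppose $r>0$. Then $v_nV(1)=w_1$, so the first two terms in the bracket sum to $w_kH_k$. The third is $O(\delta_n\eta)N(d)$. Furthermore, $\|w\|^2+v_nV(1)^2=w_1$ and $q_n\|DV\|^2/n=o(\eta^2)$.

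Suppose $r=0$. Then $V(1)=0$, $DV=-R$, and $w_j-w_{j+1}=q_nR_j/n$ for $1\le j<k$. Summation by parts shows that the bracket equals
$$-(w_1+q_n/n)h(1)+w_kH_k .$$
This is $o(\eta)N(d)$, since $|h(1)|\le CN(d)$. The same identity with $h=-w$ gives $\|w\|^2+q_n\|DV\|^2/n=w_1+q_n/n$.

In both cases $\sqrt n\,w_1\to\mathcal E(c)$, which proves the first two claims. The last claim follows from $\langle\iota_i,d\Psi\rangle=0$ and $\|a_i^\circ\Psi-\iota_i\|+S(a_i^\circ)=O(\eta)$. ∎

**Lemma A.4.** We have $|\tilde\phi_ix'-e_i|_n=o_P(\eta)$. Uniformly over $d\in\mathcal D_{\bar P}$,
$$(\tilde\phi_ix',dx')_n=\Lambda_i(d)+o_P(\eta)\|d\|,\tag{A.5}$$
$$(a_i^\circ y,dy)_n=N(a_i^\circ,d)+\Lambda_i(d)+o_P(\eta)N(d).\tag{A.6}$$

*Proof.* Truncating $\Phi$ contributes $O_P(1/\ell)$ to $|\tilde\phi_ix'-e_i|_n$. Zero padding contributes $O_P(\sum_j|\Phi^{[\ell]}_j|\sqrt{j/n})$, and $\zeta$ contributes $O_P(n^{-1/2})$. This proves the first claim.

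In $(\tilde\phi_ix',d\zeta)_n$, move each component of $d(B)$ to the left-hand factor. A scalar filter and its adjoint produce sequences of equal norm. By Lemma A.1(a), the product is therefore $O_P(1)\|d\|\,|\zeta|_n=o_P(\eta)\|d\|$.

Next, $(e_i,dx)_n$ differs from $\Lambda_i(d)$ by $\sum_jd_j\,n^{-1}\sum_{t=1}^je_{i,t}x_{t-j}$. The inner sums are centered. By (A.2), the difference is $O_P(\bar P/n)\|d\|=o_P(\eta)\|d\|$. This proves (A.5).

Now apply Lemma A.1(a) to $a_i^\circ-\tilde\phi_i$, and use $\langle\tilde\phi_i\Psi,d\Psi\rangle=O(\|d\|/\ell)$. This gives
$$(a_i^\circ x',dx')_n=\langle a_i^\circ\Psi,d\Psi\rangle+\Lambda_i(d)+o_P(\eta)\|d\|.$$
By Lemmas A.2 and A.3, $(a_i^\circ\bar s,d\bar s)_n=S(a_i^\circ,d)+o(\eta)S(d)$. Since $a_i^\circ$ is nonrandom, (A.3) and (A.4) give
$$|(a_i^\circ x,d\bar s)_n|\le O_P(n^{-1/2})S(d)+O_P(\bar P/n)\|d\|,\qquad|(dx,a_i^\circ\bar s)_n|\le O_P(\eta\sqrt{\bar P/n})\|d\|.$$
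The corresponding terms with $\zeta$ are $o_P(\eta)N(d)$ by the Cauchy–Schwarz inequality. This proves (A.6). ∎

**Lemma A.5.** Put $t_n=\sum_i|\tilde\phi_ix'|_n^2$, which does not depend on $p$. Then
$$|(\hat a_{i,p}-a_i^\circ)y|_n^2=\eta^2(mc+o_P(1)),\qquad\operatorname{tr}G_p=t_n+\eta^2\big(\mathcal E(c)-m^2c+o_P(1)\big).\tag{A.7}$$
Uniformly over $p\le p'\le\bar P$, we have $|\hat a_{i,p'}y-e_i|_n=o_P(1)$, $G_{p'}=I+o_P(1)$, and
$$|(\hat a_{i,p'}-a_i^\circ)y|_n\le(1+o_P(1))\big(\sqrt{mp'/n}+C\eta\big).\tag{A.8}$$

*Proof.* By orthogonal projection,
$$|(\hat a_{i,p'}-a_i^\circ)y|_n=\sup_{d\in\mathcal D_{p'}}\frac{(a_i^\circ y,dy)_n}{|dy|_n}.$$
In view of Lemmas A.2 to A.4, we need to evaluate $L(p')=\sup_{d\in\mathcal D_{p'}}\Lambda_i(d)/N(d)$.

For a nonrandom power series $F$ with $\|F\|_1\le C/\ell$, uniformly over $d\in\mathcal D_{\bar P}$,
$$\Big|\sum_h(dF)_h\Gamma_{i,h}\Big|\le\|d\|\sum_l|F_l|\Big(\sum_{j=1}^{\bar P}|\Gamma_{i,j+l}|^2\Big)^{1/2}=O_P(\bar P^{1/2}/\ell)\|d\|=o_P(1)\|d\|.\tag{A.9}$$
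Take for $F$ the part of $\Psi$ beyond lag $\ell$. The rest of $d\Psi$ has degree at most $p'+\ell$ and norm at most $(1+o(1))N(d)$. Lemma A.1(b) now gives $nL(p')^2\le mp'(1+o_P(1))$ uniformly.

For a matching lower bound at $p$, divide $\{1,\dots,\ell\lfloor k/\ell\rfloor\}$ into blocks of length $\ell$. Let $f$ be the filter whose coefficients on this set are the $\Gamma_{i,h}^\top$ minus their block means. By (A.2), subtracting the means removes expected squared norm $O(k/\ell)$. Hence
$$\sum_hf_h\Gamma_{i,h}=\|f\|^2=mp(1+o_P(1)).$$
Also $f(1)=0$ and $\|Df\|\le\ell\|f\|$. For $d=f\Phi^{[\ell]}\in\mathcal D_p$ it follows that $S(d)\le C\ell n^{-1/2}\|f\|$, and so $N(d)=(1+o(1))\|f\|$. By (A.9) with $F=(\Phi^{[\ell]}-\Phi)\Psi$, we get $\sqrt n\Lambda_i(d)=(1+o_P(1))\|f\|^2$. Thus $nL(p)^2=mp(1+o_P(1))$.

This proves (A.8) and the first part of (A.7). The claims about $e_i$ and $G_{p'}$ follow, because $|a_i^\circ y-e_i|_n=O_P(\eta)$ and the Gram matrix of $e$ tends to $I$.

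For the trace, Pythagoras' theorem gives
$$\operatorname{tr}G_p=\sum_i\big(|a_i^\circ y|_n^2-|(\hat a_{i,p}-a_i^\circ)y|_n^2\big).$$
By (A.3), $(a_i^\circ x',a_i^\circ\bar s)_n=O_P(\eta/\sqrt n)$. By (A.5) and Lemma A.1(c), $(\tilde\phi_1x',w\tilde\phi_1x')_n=o_P(\eta^2)$. Lemmas A.1(a) and A.2 then give
$$\sum_i|a_i^\circ y|_n^2=t_n+\|w\|^2+\sum_iS(a_i^\circ)^2+o_P(\eta^2).$$
Lemma A.3 completes the proof. ∎

**Proof of Theorem 2.1.** Put $p_0=\lceil\sqrt n\rceil$, $u=p/\sqrt n$ and
$$\mathcal L_n(u)=\sqrt n\,(\log\det G_p-\log\det G_{p_0}).$$
The selected order minimizes $\mathcal L_n(u)+\kappa_nm^2u(1+o(1))$.

For $u\ge\epsilon$, the matrices $G_p$ are ordered and uniformly close to $I$. So the difference of log-determinants is $1+o_P(1)$ times the difference of traces. By (A.7), $\mathcal L_n(u)$ converges in probability to $\mathcal E(u)-m^2u$ plus a constant. The convergence is locally uniform on $(0,\infty)$, because $\mathcal L_n$ is monotone and the limit is continuous. By (A.8) with the pilot of order $p_0$,
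$$\mathcal L_n(u)\ge-(1+o_P(1))(m\sqrt u+C)^2\qquad(1\le u\le\bar P/\sqrt n).\tag{A.10}$$

Let $\kappa<\infty$. Up to a constant, the criterion converges locally uniformly to $J(u)=\mathcal E(u)+m_\kappa^2u$. This function decreases strictly on $(0,c^*)$ and increases strictly on $(c^*,\infty)$. Since $\kappa>1$, (A.10) excludes large $u$. If $c^*=0$, the claim follows.

If $c^*>0$, note that on $u\le\epsilon$ the criterion is at least $\mathcal L_n(\epsilon)$. With the same additive constant, this converges to $J(\epsilon)-\kappa m^2\epsilon$, which exceeds $J(c)$ for small $\epsilon$. So small $u$ is excluded as well, and $\hat p/\sqrt n\to\min(c^*,\bar c)$.

Let $\kappa=\infty$. Uniformly over $u\ge\epsilon$, passing from $\epsilon/2$ to $u$ lowers $\mathcal L_n$ by at most $O_P(1)u$. It raises the penalty by at least $\kappa_nm^2u/3$. Hence $\hat p/\sqrt n\to0$. ∎

### A.4 The fitted filter

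**Lemma A.6.** For fixed $u_0$, $\max_{p\le u_0\sqrt n}\|\hat A_p\|_1=O_P(1)$. If $r\ge1/4$, then $\|\hat A_p-\Phi\|_1\le O_P(1)(p^{-1/2}+\eta\sqrt p)$ uniformly over $p\le\sqrt n$.

*Proof.* We may assume $u_0\ge1$. Use the pilot of order $p_0=\lceil u_0\sqrt n\rceil$. Among filters $a$ of degree at most $p\le p_0$ with $a(0)=\phi_i(0)$, the filter $\hat a_{i,p}$ minimizes $|(a-\hat a_{i,p_0})y|_n$. By Lemma A.2 and (A.7), for each such $a$,
$$\|\hat a_{i,p}-a\|_1\le C\sqrt p\,N(\hat a_{i,p}-a)\le C\sqrt p\,\big(N(a-a_i^\circ)+O_P(\eta)\big).$$
For the first claim take $a=(1-l^{-1}\sum_{j=1}^lz^j)\phi_i^{[l]}$ with $l=\lfloor p/2\rfloor$, or $a=(1-z)\phi_i(0)$ if $p=1$. Then $\|a\|_1\le C$ and $N(a-a_i^\circ)\le Cp^{-1/2}$.

For the second claim take $a=\phi_i^{[p]}$. Since $\delta_n\le\eta$, we have $N(a-a_i^\circ)\le C(1/p+\eta)$. ∎

**Lemma A.7.** Let $p$ be data-driven with $p/\sqrt n\to c\in(0,\infty)$ in probability. Choose nonrandom $p_\pm$ with $p_\pm/\sqrt n\to c$ and $P(p_-\le p\le p_+)\to1$, and let $V$ belong to $p_-$. Then
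$$\hat A_p\Psi=\operatorname{diag}(V,1,\dots,1)+\Delta,\qquad\sup_{|z|=1}|\Delta|=o_P(1),\qquad\sup_{|z|=1}|\Delta'|=o_P(\sqrt n).$$

*Proof.* By Pythagoras' theorem and (A.7),
$$\sum_i|(\hat a_{i,p}-\hat a_{i,p_-})y|_n^2\le\operatorname{tr}(G_{p_-}-G_{p_+})=o_P(\eta^2).$$
Hence $\|\hat A_p-\hat A_{p_-}\|_1=o_P(1)$.

Put $d_i=\hat a_{i,p_-}-a_i^\circ$, so that $N(d_i)=O_P(\eta)$. The normal equations and Lemmas A.2 to A.4 give
$$N(d_i,d)=-\Lambda_i(d)+o_P(\eta)N(d)\qquad\text{uniformly over }d\in\mathcal D_{p_-}.$$
The real or imaginary part of a component of $d(e^{i\omega})$ is a linear functional on $\mathcal D_{p_-}$. It equals $N(d,f_\omega)$ for a nonrandom $f_\omega$ with $N(f_\omega)\le C\sqrt{p_-}$. Its value at $d_i$ is therefore $-\Lambda_i(f_\omega)+o_P(1)$, uniformly in $\omega$.

By Lemma A.1(c), $E\Lambda_i(f_\omega)^4=O(1/n)$. A union bound over $O(\sqrt n)$ frequencies and Bernstein's inequality give $\sup_{|z|=1}|d_i|=o_P(1)$. A second use of Bernstein's inequality shows that $\hat a_{i,p}-a_i^\circ$ has derivative $o_P(\sqrt n)$.

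Finally, $(\Phi^{[\ell]}-\Phi)\Psi$ is $O(1/\ell)$ with bounded derivative, and $V$ is bounded with $V'=O(\sqrt n)$. This proves the lemma. ∎

**Lemma A.8.** In the setting of Lemma A.7, let $r<1/4$. Put $M=\tanh(c\sqrt q/2)/\sqrt q$ if $r=0$, and $M=c/2$ otherwise. Put
$$\nu_n=\frac1{2Mv_n\sqrt n},\qquad\theta_n=\frac1{2M^2v_n}.$$
Then $\nu_n\sup_{|z|=1}|\hat A_p^{-1}|=O_P(1)$, and locally uniformly in $\lambda$,
$$\nu_n^2\,(\hat A_p^{-1}\hat A_p^{-*})(e^{i\lambda/n})=\frac{bb^\top}{\rho^2(1+\lambda^2/\theta_n^2)}+o_P(1).$$

*Proof.* Partition $\hat C=\hat A_p\Psi$ after its first row and column. Let
$$\sigma=\hat C_{11}-\hat C_{12}\hat C_{22}^{-1}\hat C_{21},$$
with $\sigma=\hat C$ if $m=1$. By Lemma A.7 and block inversion, uniformly on the circle,
$$\hat C^{-1}=\sigma^{-1}(\iota_1^\top\iota_1+o_P(1))+\operatorname{diag}(0,\hat C_{22}^{-1}),\qquad\hat C_{22}=I+o_P(1).$$
The same lemma gives
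$$\sigma(e^{i\omega})=\sigma_0+\sum_{j=1}^kw_j(1-e^{ij\omega})+o_P(1)\min(1,\sqrt n|\omega|).$$
Here $\sigma_0=\sigma(1)$ is real and nonzero, and $\sigma_0=o_P(1)$ because $V(1)\to0$.

For $r<1/4$ we have $w_j\asymp n^{-1/2}$ uniformly in $j\le k$, and $n^{-1/2}\sum_jjw_j\to M$. For small $\epsilon>0$ it follows that
$$\sigma(e^{i\omega})=(\sigma_0-iM\sqrt n\,\omega)\,(1+O(\epsilon)+o_P(1))\qquad(\sqrt n|\omega|\le\epsilon).$$
On the remaining frequencies, $|\sigma|$ is bounded away from zero. Indeed, $k^{-1}\sum_{j\le k}(1-\cos j\omega)\ge C^{-1}\min(1,k^2\omega^2)$ for $|\omega|\le\pi$.

It remains to determine $|\sigma_0|$. Apply (A.1) to $a=F\tilde\phi_1$, where $F(z)=k^{-1}\sum_{j=1}^kz^j$. Since $kv_n\to\infty$, Lemma A.2 shows that the left side of (A.1) is $v_n(1+o_P(1))$.

On the right side, $a\hat A_p^{-1}=F\sigma^{-1}(\iota_1+o_P(1))$ and $G_p\to I$. The frequencies with $\sqrt n|\omega|>\epsilon$ contribute $O_P(1/k)=o_P(v_n)$. The others contribute
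$$\frac{1+O(\epsilon)+o_P(1)}{2\pi}\int_{\sqrt n|\omega|\le\epsilon}\frac{d\omega}{\sigma_0^2+M^2n\omega^2}=\frac{1+O(\epsilon)+o_P(1)}{2M\sqrt n\,|\sigma_0|}.$$
Letting $\epsilon\downarrow0$ gives $|\sigma_0|=\nu_n(1+o_P(1))$. Both claims now follow from $\hat A_p^{-1}=\Psi\hat C^{-1}$, $\Psi(1)\iota_1^\top=b/\rho_n$ and $\sqrt n\,\nu_n/M=\theta_n$. ∎

### A.5 Proof of Theorem 2.2

Write $\xi_t^*=\hat A_p(B)^{-1}e_t^*$, where the $e_t^*$ are drawn from the centered values of $\hat A_p(B)y_t$, $p<t\le n$. Lemma A.6 and Young's convolution inequality give $E^*|e_t^*|^4=O_P(1)$. Whenever $|\hat a_{i,p}y-e_i|_n=o_P(1)$ for all $i$, we also have $\operatorname{Cov}^*(e_t^*)\to I$. By Lemma A.5, this holds if $c>0$.

*A limit criterion.* Suppose $\nu_n$ is any normalization with $\nu_n\sup|\hat A_p^{-1}|=O_P(1)$. Expand $\nu_nn^{-1/2}\sum_{j<t\le l}\xi_t^*$ in the independent variables $e_s^*$.

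By Parseval's identity, the squared coefficients sum to $O_P(1)(l-j)/n$. By the $L^1$ bound for the Dirichlet kernel, the largest coefficient is $O_P(n^{-1/2}\log n)$. Hence the conditional fourth moment is $O_P(1)((l-j)/n)^2$. This gives tightness of $\nu_nn^{-1/2}\sum_{t\le nu}\xi_t^*$ (Billingsley, 1968, Theorem 12.3), and Lyapunov's condition holds.

Suppose in addition that $\operatorname{Cov}^*(e_t^*)\to I$ and that $\nu_n^2(\hat A_p^{-1}\hat A_p^{-*})(e^{i\lambda/n})\to f(\lambda)$ locally uniformly, with $f$ real and even. By dominated convergence, the limit is then the centered Gaussian process with covariance
$$\frac1{2\pi}\int_{\mathbb R}\frac{(e^{i\lambda u}-1)(e^{-i\lambda u'}-1)}{\lambda^2}f(\lambda)\,d\lambda .$$
A constant $f$ gives Brownian motion. The function $f(\lambda)=(1+\lambda^2/\theta^2)^{-1}$ gives $\sqrt{\theta/2}\int_0^u\mathbb U_\theta$.

*The remainders.* By Doob's inequality, the $U_t^*$ contribute $O_P(1)$ to $\sup_u\|Z_n^*(u)\|$. They are therefore negligible in (ii) and (iii).

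In (i), their law converges in Mallows' metric to that of $(I-\Pi)X_0$, by the ergodic theorem and $\hat\Pi\to\Pi$. Couple them with i.i.d. copies of this limit, and apply Doob's inequality and the invariance principle in $\mathcal H$ (Kuelbs, 1973). This yields an independent Brownian motion with covariance $(I-\Pi)\mathcal C_0(I-\Pi)$.

*Part (ii), and part (iii) with $c>0$.* Apply Lemma A.8. For $0<r<1/4$ we have $\theta_n\to\infty$ and $\nu_n^{-1}\sim c\rho^2v\,n^{1/2-2r}$, which gives (ii). For $r=0$ we have $\theta_n\to\theta$ and $n^{-1/2}\nu_n^{-1}\sqrt{\theta/2}\to\rho\sqrt v$, which gives (2.1).

*Part (iii) with $c=0$.* Let $\psi(\omega)$ be the smallest singular value of $\hat A_p(e^{i\omega})$, and put $\psi_0=\min\psi$. The function $\psi$ is Lipschitz with constant $L=p\|\hat A_p\|_1=O_P(p)$. Since $G_p\ge G_{\lceil\sqrt n\rceil}\ge I/2$, applying (A.1) to the $\iota_i$ gives
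$$O_P(1)=\frac1{2\pi}\int_{-\pi}^\pi\psi^{-2}\ge\frac1\pi\int_0^\pi\frac{d\omega}{(\psi_0+L\omega)^2}=\frac1{\psi_0(\psi_0+\pi L)}.$$
As $\psi_0\le\|\hat A_p\|_1$, we obtain $1/\psi_0=O_P(p)$. Tightness with $\nu_n=1/p$ shows that $\sup_u\|Z_n^*(u)\|=O_P(p)=o_P(\sqrt n)$.

*Part (i) with $c>0$.* Here $r=1/4$, and $|V(z)|\ge V(1)\to(1+c\gamma)^{-1}$ on the circle. By Lemma A.7, the criterion applies with $\nu_n=1$ and
$$f=\lim\Psi(1)\operatorname{diag}\big((1+c\gamma)^2,1,\dots,1\big)\Psi(1)^\top=\Pi C_W\Pi+\frac{(1+c\gamma)^2-1}{\rho^2}\,\Pi\mu\otimes\Pi\mu .$$

*Part (i) with $c=0$.* We claim that $\|\hat A_{\hat p}-\Phi\|_1=o_P(1)$. By Lemma A.6 and $\hat p=o_P(\sqrt n)$, it suffices to consider the event $\{\hat p=p\}$ for each fixed $p$.

Let $\Sigma_p$ be the order-$p$ prediction error covariance of $(\Pi X_t)$. Then $\hat\Sigma_p\to\Sigma_p$, and $\Sigma_p$ decreases to a limit $\Sigma_\infty$. If $\Sigma_p=\Sigma_\infty$, the population predictor has order at most $p$, so $\|\hat A_p-\Phi\|_1=o_P(1)$. Otherwise $\det\Sigma_{p'}<\det\Sigma_p$ for some fixed $p'$, and $P(\hat p=p)\to0$. This proves the claim.

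It follows that $|\hat a_{i,\hat p}y-e_i|_n=o_P(1)$. The criterion applies with $\nu_n=1$ and $f=\Pi C_W\Pi$. ∎

### A.6 Proofs for Section 3

**Proof of Corollary 3.1 and Theorem 3.1.** The maximal partial sum of the $X_t$ is $O_P(\sqrt n)$ by the invariance principle of Berkes et al. (2013). For $r<1/2$ this gives $T_n/(\sqrt n\,\delta_n)\to g_*\|\mu\|$ in probability.

Theorem 2.2 and the continuous mapping theorem give the limit of the normalized $T_n^*$. Except when $r=c=0$, this limit is the norm of a nonzero centered Gaussian element of a separable Banach space. Its distribution is thus continuous, has no mass at zero, and charges every interval $(0,\epsilon)$ and every half-line $(x,\infty)$. Both statements follow. ∎

**Proof of Corollary 3.2.** Put $K(\theta)=\theta-3+4e^{-\theta/2}-e^{-\theta}$. Direct integration shows that $\int_0^{1/2}\mathbb U_\theta-\frac12\int_0^1\mathbb U_\theta$ has variance $K(\theta)/(2\theta^2)$. For a single change and a standard normal variable $Z$, therefore,
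$$\pi\ge P\Big(Z^2\ge\frac{2v\theta^2}{K(\theta)}\cdot\frac{\|\mu\|^2}{\|\Pi\mu\|^2}\Big).\tag{A.11}$$
As $L\to\infty$, the leading eigenfunction of $\mathcal K$ aligns with $\mu$. So $\|\Pi\mu\|/\|\mu\|\to1$ and $\rho\to\infty$. Theorem 2.1 gives $c\sqrt q\to\infty$, and hence $\theta\to\theta_0=(1-v)/v\ge3$.

The threshold in (A.11) tends to $z^2(\theta_0)$, where $z^2(\theta)=2\theta^2/((1+\theta)K(\theta))$. This function decreases on $[3,\infty)$, because there
$$\theta(1+\theta)K'(\theta)-(2+\theta)K(\theta)\ge2\theta+6-e^{-\theta/2}(2\theta^2+6\theta+8)>0 .$$
Now $z(3)<2.32$, which is below the two-sided 2% normal quantile. If $\min(\tau,1-\tau)\le1/5$, then $\theta_0\ge21/4$, and $z(21/4)<1.87$ is below the two-sided 5% quantile. ∎

**Proof of Corollary 3.3.** Since $c^*<1$, we have $c=c^*$ and $\sinh(c\sqrt q)=\sqrt q$. Lemma A.8 at $\lambda=0$, together with $G_{\hat p}\to1$, gives $\hat\omega/\sqrt n\to2M\rho v|\mu|$. Also $T_n/\sqrt n\to v|\mu|$. The ratio therefore tends to
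$$\frac1{2M\rho}=\frac{\sqrt q\coth(c\sqrt q/2)}{2\rho}=\frac{1+\sqrt{1+q}}{2\rho}.$$
This decreases in $\rho$. Since $Q\le2$, it is below $1.351$ at $\rho=1.02$. ∎

**Proof of Theorem 3.2.** Write $\Pi_m$ for $\Pi$. Since $\mathcal K$ is injective, $\Pi_m\mu\to\mu$. By Theorem 2.1,
$$\theta=\frac Q{2v}\coth^2\Big(\frac12\operatorname{arsinh}\frac{\rho_m\sqrt Q}{m\sqrt{\kappa-1}}\Big).$$
The probability $\pi$ is positive and continuous in $\theta$ and in the threshold. It tends to zero as $\theta\to\infty$, because $\int_0^{\,\cdot}\mathbb U_\theta$ is tight and has variance at most $2/\theta$. This proves (i).

For (ii), define $\tilde\rho_m$ like $\rho_m$, with $\mathcal C_0$ in place of $C_W$. Then $\tilde\rho_m\asymp\rho_m$. Let $(\tilde\lambda_j,u_j)$ be the eigenpairs of $\mathcal K$. By interlacing, $\tilde\lambda_j\asymp j^{-a}$.

Let $\nu$ put mass $v\langle\mu,u_j\rangle^2/\tilde\lambda_j$ at $\tilde\lambda_j$. These masses sum to at most one, since $\mathcal K\ge v\,\mu\otimes\mu$. Put the remaining mass at zero, and let $F(x)=\nu[0,x]$. With $R(\epsilon)=\sum_j\mu_j^2/(\lambda_j+\epsilon)$, the Sherman–Morrison formula gives
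$$\frac1{1+v\tilde\rho_m^2}=F(\tilde\lambda_{m+1}),\qquad\frac1{1+vR(\epsilon)}=\int\frac\epsilon{x+\epsilon}\,\nu(dx)=:G(\epsilon).$$
Put $\chi=(a-2b+1)/a$, so that $\chi<1$.

If $\chi>0$, then $R(\epsilon)\asymp\epsilon^{-\chi}$ and $G(\epsilon)\asymp\epsilon^\chi$ as $\epsilon\downarrow0$. Hence $F(\epsilon)\le2G(\epsilon)\le C\epsilon^\chi$. Conversely,
$$G(\epsilon)\le F(A\epsilon)+\epsilon\int_{A\epsilon}^\infty F(x)x^{-2}dx\le F(A\epsilon)+CA^{\chi-1}\epsilon^\chi .$$
Taking $A$ large shows that $F(\epsilon)\asymp\epsilon^\chi$. Thus $\rho_m^2\asymp m^{a-2b+1}$.

If $\chi\le0$, then $R(\epsilon)=O(\log(1/\epsilon))$. The inequality $G(\epsilon^2)\le F(\epsilon)+\epsilon$ gives $\rho_m^2=O(\log m)$.

In both cases, (ii) follows from (i). ∎
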